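# Learning a Decoding Metric Is Equivalent to Universal Communication over Finite-Input Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to use an unknown channel is to learn a single-letter decoding metric and a code rate from pilots, and then apply an ordinary code. A system could instead use universal decoding, a trained block decoder, or feedback. We show that on memoryless channels with finitely many inputs and an arbitrary output space, these alternatives give no higher rate. Every scheme of length $T$ can be converted into a PAC (probably approximately correct) learning algorithm that, on every such channel, returns an input distribution, a metric and a certified rate at most $\epsilon$ below that of the scheme. For a fixed input alphabet, accuracy and confidence, the algorithm uses $O(T)$ pilots, or $O(T^3)$ pilots if its running time must be polynomial in that of the scheme. Consequently, a class of such channels is PAC learnable up to capacity if and only if its capacity is uniformly achievable with feedback. The same holds with polynomial time required on both sides. For schemes without feedback, the conversion extends to arbitrary input alphabets under a domination condition on the channel. If such a scheme also tolerates a constant fraction of altered outputs, then $O(T)$ pilots suffice in polynomial time. A counterexample shows that polynomial dependence on the number of inputs is unavoidable.

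## I. Introduction

A receiver for an unknown channel can be built from data in two ways. One may separate learning from coding: pilots yield a single-letter decoding metric and a code rate, and an ordinary code does the rest. Alternatively, one may treat the two tasks jointly, by universal decoding, by training a decoder on whole blocks, or by adapting the transmission through feedback. Liu, Zhang and Poor [1] formulated the first approach as a PAC learning problem and proved that discrete memoryless channels are PAC learnable. Their bounds grow with the size of the output alphabet. When outputs are continuous or high-dimensional, the channel law cannot in general be estimated. A joint design might then communicate at a rate for which no good metric can be learned.

We prove that this does not happen on memoryless channels with a finite input alphabet. Any scheme, with any codebook, decoder and use of feedback, can be turned into an algorithm that learns a metric and an input distribution supporting nearly the same rate. The number of pilots is linear in the length of the scheme and does not depend on the output space. A second algorithm preserves polynomial running time and uses cubically many pilots. Together with a construction in the opposite direction, these results identify PAC learnability with universal communication for every class of finite-input memoryless channels. The conclusion is not automatic: we exhibit channels with large alphabets on which a code of length two needs no training, whereas learning a metric of the same rate takes exponentially many pilots in that rate.

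Earlier generalization bounds for communication concern specific channel or decoder families [1]–[4]. Work on universal decoding [5]–[7] starts from a family of channels or metrics and constructs a decoder, and we go in the opposite direction. The converse bounds of [8], [9] concern one fixed additive or type-dependent metric. The closest ideas come from complexity theory. Vadhan [10] and Kothari and Livni [11] turn a test that distinguishes structured labels from random ones into a classifier, with a cubic increase in sample size in [11]. Vadhan and Zheng [12] characterize pseudoentropy by the logarithmic loss of efficient predictors. Related equivalences are known for hypothesis testing [13] and source coding [14]. Our polynomial-time algorithm uses the hybrid and boosting ideas of [10]–[12]. The additional difficulty here is that a scheme chooses its own inputs, which may be dependent and adaptive, and that its whole rate must survive the conversion.

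The rest of this section fixes notation and the communication model. Section II states the learning problem, Section III gives the results, and Section IV illustrates them. Section V explains the proofs and Section VI concludes. Full proofs are in the appendices.

### A. Notation

Logarithms are to base 2, except for $\ln$. We write $x^i=(x_1,\dots,x_i)$, use boldface for whole sequences, and denote Hamming distance by $d_{\rm H}$. The joint law of an input with distribution $p$ and the output of a channel $w$ is $p\times w$. All maps are measurable. Throughout, $A\ge2$ is an integer and $0<\epsilon,\delta\le1/2$. Each occurrence of $\mathrm{poly}(\cdot)$ is a polynomial with absolute coefficients. Running times are worst-case. One step is an operation on real numbers (including exponentials and logarithms), a draw of a uniform random number, or a copy or comparison of channel symbols.

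### B. Communication Model

A memoryless channel $w$ has input space $\mathcal X$ and output space $\mathcal Y$. We call $w$ *$A$-bounded* if some probability measure $\nu$ satisfies $w(\cdot|x)\le A\nu$ for all $x$. The measure $\nu$ need not be known. Every channel with at most $A$ inputs is $A$-bounded, as one sees by averaging its output distributions.

A *scheme* $\Pi$ of length $T$ operates as follows. The transmitter holds a uniform message $M$ of $B=T\lceil\log A\rceil$ bits. Both ends share a random variable $\omega$ that is independent of $M$. The inputs are $X_t=e_t(M,Y^{t-1},\omega)$ for $t\le T$. The receiver outputs a binary string $\hat M(Y^T,\omega)$ of a length that it chooses. The scheme has *no feedback* if $e_t$ does not depend on $Y^{t-1}$ for any $t$.

The *payoff* $G$ is the length of $\hat M$ if $\hat M$ is a prefix of $M$, and zero otherwise. A fixed string of length $\ell$ is correct with probability at most $2^{-\ell}$. Hence
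$$E[2^G]\le2\quad\text{whenever $\hat M$ is independent of $M$.}\tag{1}$$
Subtracting the one bit that (1) allows, we define the *rate*
$$R(\Pi,w)=\frac{E[G]-1}{T}.$$
A code with $\ell$ message bits and error probability $P_e$ has rate $((1-P_e)\ell-1)/T$. The model also covers schemes that send pilots, train a decoder during transmission, or adapt their rate to the channel.

## II. Problem Formulation

Let $p$ be a finitely supported input distribution, and let $k(x,y)>0$ be a decoding metric. Define
$$J(p,w,k)=E_{p\times w}[\log\kappa(X,Y)],\qquad \kappa(x,y)=\frac{k(x,y)}{\sum_{x'}p(x')k(x',y)}.\tag{2}$$
Random codebooks with the decoder that maximizes $\prod_tk(x_t,y_t)$ achieve every rate below $J(p,w,k)$. Moreover, $J(p,w,k)$ is at most the LM rate, since it is one of the values in the dual expression of that rate [15]. If $w$ is $A$-bounded, then
$$E_{p\times w}[\kappa(X,Y)]\le A\int\sum_xp(x)\kappa(x,y)\,\nu(dy)=A,\tag{3}$$
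and so $J(p,w,k)\le\log A$.

**Definition 1.** A *learning algorithm* with $n$ pilots chooses $n$ channel inputs without seeing any output. It then observes their outputs and returns an input distribution $p$, a metric $k$ and a rate $r$. It *$(\epsilon,\delta)$-attains* a number $\rho$ on $w$ if
$$\Pr[\rho-\epsilon\le r\le J(p,w,k)]\ge1-\delta.$$

This is the requirement of [1] with two changes. The algorithm also chooses the input distribution, and the rate is certified against $J$, which implies a certificate against the LM rate.

*The Problem and Its Connection With Universal Communication:* Let $\mathcal W$ be a class of channels and let $\rho(w)$ be a target rate, for example the capacity of $w$. Let $n^*(\epsilon,\delta)$ be the least number of pilots with which one algorithm $(\epsilon,\delta)$-attains $\rho(w)$ on every $w\in\mathcal W$. Let $T^*(\epsilon)$ be the least length of one scheme with $R(\Pi,w)\ge\rho(w)-\epsilon$ for every $w\in\mathcal W$. We call $\mathcal W$ *PAC learnable up to $\rho$* if $n^*$ is always finite. We call $\rho$ *uniformly achievable* if $T^*$ is always finite. The problem is to relate these two quantities.

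## III. Theoretical Results

The first result converts a scheme into a learning algorithm. The algorithm depends on the scheme but not on the channel.

**Theorem 1.** *Let $\Pi$ be a scheme of length $T$. Suppose that $|\mathcal X|\le A$ or that $\Pi$ has no feedback. Then there is a learning algorithm with*
$$n\le T\cdot\mathrm{poly}(A,1/\epsilon,\log(1/\delta))$$
*pilots that $(\epsilon,\delta)$-attains $R(\Pi,w)$ on every $A$-bounded channel $w$.*

The returned $p$ is the empirical distribution of the inputs in finitely many complete runs of $\Pi$. It therefore inherits any average cost constraint that every run obeys.

The algorithm of Theorem 1 simulates $\Pi$ exponentially many times. The next theorem needs only polynomially many simulations. Its number of pilots depends on how robust the scheme is.

**Definition 2.** Let $1/T\le\gamma\le1$. A scheme without feedback *has rate $\rho$ with margin $\gamma$* on $w$ if there is a function $G'$ of $(M,\omega,Y^T)$ with two properties. First, $(E[G']-1)/T\ge\rho$. Second, the payoff remains at least $G'$ whenever fewer than $\gamma T$ outputs are altered.

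Every scheme without feedback has rate $R(\Pi,w)$ with margin $1/T$.

**Theorem 2.** *Let $\Pi$ be as in Theorem 1, and suppose a run of $\Pi$ takes at most $s\ge T$ steps. In each case below there is a learning algorithm such that running it, and evaluating its metric, take $\mathrm{poly}(s,A,1/\epsilon,\log(1/\delta))$ steps.*

1. *With $T^3\cdot\mathrm{poly}(A,1/\epsilon,\log(1/\delta))$ pilots, it $(\epsilon,\delta)$-attains $R(\Pi,w)$ on every $A$-bounded $w$.*
2. *Suppose $\Pi$ has no feedback and $1/T\le\gamma\le1$. With $T\gamma^{-2}\cdot\mathrm{poly}(A,1/\epsilon,\log(1/\delta))$ pilots, it $(\epsilon,\delta)$-attains $\rho$ on every $A$-bounded $w$ on which $\Pi$ has rate $\rho$ with margin $\gamma$.*

Neither theorem assumes that the scheme is close to capacity. The opposite direction follows by combining known coding techniques.

**Theorem 3.** *Let a learning algorithm use $n$ pilots and return $(p,k,r)$. There is a scheme $\Pi$ with feedback, of length $T\le(n+1)\,\mathrm{poly}(A,1/\epsilon)$, such that on every $A$-bounded $w$,*
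$$R(\Pi,w)\ge E[\max\{J(p,w,k),0\}]-\epsilon,$$
*and $\hat M$ is a prefix of $M$ with probability at least $1-\epsilon$. Only the outputs of an initial training phase are fed back. The running time is polynomial in $T$, the time of the learning algorithm, and the time to evaluate $k$.*

**Corollary 1.** *Let $|\mathcal X|\le A$. For every class $\mathcal W$ and every target $\rho$,*
$$\begin{aligned}n^*(2\epsilon,\delta)&\le T^*(\epsilon)\cdot\mathrm{poly}(A,1/\epsilon,\log(1/\delta)),\\ T^*(3\epsilon)&\le\big(n^*(\epsilon,\epsilon/\log A)+1\big)\cdot\mathrm{poly}(A,1/\epsilon).\end{aligned}$$
*Thus $\mathcal W$ is PAC learnable up to $\rho$ if and only if $\rho$ is uniformly achievable. For classes indexed by a size parameter, with $A$ polynomial in that parameter, the equivalence also holds when schemes, learning algorithms and metric evaluations must run in time polynomial in the parameter, $1/\epsilon$ and $\log(1/\delta)$.*

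The second inequality shows that the linear dependence on $T$ in Theorem 1 cannot be improved. The dependence on $A$ cannot be removed either, even if the metric may act on blocks of a fixed number of letters. Write $w^L$ for $L$ uses of $w$, viewed as one channel.

**Theorem 4.** *For all positive integers $L$ and $d$, there is a class of channels with $(L+1)2^d$ inputs and $2^d$ outputs such that the following hold.*

1. *One code of length $L+1$, without feedback, carries $d$ bits without error over every channel in the class.*
2. *Suppose an algorithm uses $n$ pilots, even adaptively chosen ones, and returns $(p,k)$ for $w^L$. Then for some $w$ in the class,*
$$E\big[2^{J(p,w^L,k)}\big]\le\big((L+1)n+L\big)^L.$$

For $L=1$ there are $A=2^{d+1}$ inputs, and the code has length 2 and rate $(d-1)/2$. Any algorithm that $(1/2,1/2)$-attains this rate on the whole class needs $2n+1\ge\sqrt{A/32}$.

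## IV. Examples

### A. Continuous Inputs

Let $V=\varphi(X,U)+Z$, where $U$ is a random state, $Z$ is standard Gaussian, and $X,U,Z$ are independent. The function $\varphi$ is unknown and satisfies $|\varphi|\le a$. The output $Y$ is obtained by passing $V$ through any unknown channel. Every conditional density of $V$ lies below a common function with integral $1+2a/\sqrt{2\pi}$. Hence the channel is $A$-bounded whenever $A$ is at least this number.

Theorems 1 and 2 therefore apply to every code without feedback for these channels, including a trained block code. They require no smoothness of $\varphi$. If every codeword meets a power constraint, then so does the learned input distribution.

### B. Channels Defined by a Concept Class

Let $\mathcal F$ be a class of Boolean functions. Consider the binary-input channels $Y=(U,X\oplus F(U))$, where $F\in\mathcal F$ and the law of $U$ are unknown. Each has capacity one, and a pilot amounts to a labeled example $(U,F(U))$.

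A hypothesis with error at most $\alpha\in(0,1/2]$ gives a metric with $J\ge1-H_{\rm b}(\alpha)$, where $H_{\rm b}$ is the binary entropy function. Conversely, suppose $J\ge1-\epsilon$. Then the posterior $p(x)\kappa(x,y)$ has expected logarithmic loss at most $\epsilon$, and both inputs have probability at least $1/10$. Its decision at $(u,0)$ predicts $F(u)$ with error at most $10\epsilon$.

By Corollary 1, capacity is uniformly achievable in polynomial time exactly when $\mathcal F$ is PAC learnable in polynomial time [16], with arbitrary efficiently evaluable hypotheses. This noiseless case parallels [10]. Corollary 1 also covers arbitrary noise and arbitrary target rates.

## V. Proof Sketch of the Theorems

We first turn a scheme into a score that separates correct input labels from independent ones. We then turn the score into metrics.

For the second step, let $p$ be a distribution on a finite label set $\mathcal L$, and let $w_1,\dots,w_N$ be channels with input set $\mathcal L$. A *record* is a triple $(\mathbf X,\mathbf Y,\Omega)$. The pairs $(X_i,Y_i)\sim p\times w_i$ are independent, and $\Omega$ is an auxiliary variable independent of them. A *score* is a function $\Psi(\mathbf x,\mathbf y,\Omega)$ with values in an interval of length $b$. We write $E[\Psi]$ for its mean on a record, and put
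$$c(\Psi)=\log E\big[2^{\Psi(\mathbf X^0,\mathbf Y,\Omega)}\big],$$
where $\mathbf X^0\sim p^N$ is independent of the record.

**Lemma 1.** *From one record one can construct metrics $k_1,\dots,k_N$ with*
$$\sum_iE[J(p,w_i,k_i)]\ge E[\Psi]-c(\Psi).$$

This is the usual chain-rule conversion of a code length into a predictor, as in [17]. Its efficient counterpart involves
$$\Psi_\lambda(\mathbf x,\mathbf y,\Omega)=\min_{\mathbf x'}\{\Psi(\mathbf x',\mathbf y,\Omega)+\lambda d_{\rm H}(\mathbf x,\mathbf x')\}.$$
Note that $\Psi_b=\Psi$. The algorithm never computes this minimum.

**Lemma 2.** *Let $0<\lambda\le b$ and $\alpha>0$. From $\lceil4\lambda^2/\alpha\rceil$ independent records one can construct metrics $k_1,\dots,k_N$ with*
$$\sum_iE[J(p,w_i,k_i)]\ge E[\Psi_\lambda]-c(\Psi)-N\alpha.$$
*Constructing and evaluating them takes $\mathrm{poly}(N,|\mathcal L|,b,1/\alpha)$ steps and evaluations of $\Psi$.*

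The proof is a Frank–Wolfe iteration [18]. Its update directions come from random completions of a labeling, as in [19]. They are kept bounded by greedily altering influential labels, in the manner of the tampering algorithms of [20].

For a finite input alphabet, we obtain the score by running the scheme on a pool of stored input–output pairs. With correct labels, the pool simulates the channel. With independent labels, it tells the receiver almost nothing about the message. Let $\bar p$ be the expected empirical input distribution of $\Pi$ on $w$.

**Lemma 3.** *Let $|\mathcal X|\le A$, let $K$ be a positive integer, and let $N=KT$ and $0<\theta<1$. For every distribution $p$ on $\mathcal X$, there is a score for $w_1=\dots=w_N=w$ with $b=N(\lceil\log A\rceil+\log(1/\theta))$ and*
$$\frac{E[\Psi]-c(\Psi)}N\ge R(\Pi,w)-\log(1+A\theta)-\Big(\sqrt{A/K}+\tfrac12\|p-\bar p\|_1\Big)\log\frac1\theta.$$
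*The score is evaluated by $K$ runs of $\Pi$, without knowledge of $w$. A record costs at most $2AN$ pilots.*

For arbitrary input alphabets and no feedback, we hide each output among decoys and use its position as the label. This device comes from contrastive learning [21]. In both cases, validation on fresh pilots supplies the code rate.

Theorem 3 uses multilevel coding [22], polar codes [23], [24] and concatenation [25]. For Theorem 4, the channel outputs shares of a secret, any $L$ of which are independent of that secret. Appendix A proves the lemmas and Appendix B proves the theorems.

## VI. Conclusion

On finite-input memoryless channels, learning a single-letter metric and then coding attains, up to any prescribed loss, every rate that any scheme attains. The number of pilots can be made linear in the length of the scheme, or the running time polynomial in that of the scheme. We obtain both together only for schemes without feedback that have a constant margin. Whether those two conditions can be removed remains open. We have also not treated feedback on $A$-bounded channels with unrestricted input alphabets, or channels with memory.

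## References

[1] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[2] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," arXiv:2111.08253, 2021.

[3] A. Tsvieli and N. Weinberger, "Learning maximum margin channel decoders," arXiv:2203.06615, 2022.

[4] N. I. Bernardo, J. Zhu, and J. Evans, "Learning channel codes from data: Performance guarantees in the finite blocklength regime," arXiv:2304.10033, 2023.

[5] M. Feder and A. Lapidoth, "Universal decoding for channels with memory," *IEEE Trans. Inf. Theory*, 1998.

[6] N. Merhav, "Universal decoding for arbitrary channels relative to a given class of decoding metrics," arXiv:1210.6764, 2012.

[7] N. Elkayam and M. Feder, "Universal decoding via the pairwise error probability," arXiv:2609.27887, 2026.

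[8] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785, 2020.

[9] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[10] S. Vadhan, "On learning vs. refutation," in *Proc. COLT*, 2017.

[11] P. K. Kothari and R. Livni, "Agnostic learning by refuting," in *Proc. ITCS*, 2018.

[12] S. Vadhan and C. J. Zheng, "Characterizing pseudoentropy and simplifying pseudorandom generator constructions," in *Proc. STOC*, 2012.

[13] C. Marcussen, A. Putterman, and S. Vadhan, "Characterizing the distinguishability of product distributions through multicalibration," preprint, 2024.

[14] H. Goldberg, M. Nanashima, and I. C. Oliveira, "Learning, compression, and meta-complexity," arXiv:2610.16535, 2026.

[15] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," arXiv:2003.11694, 2020.

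[16] L. G. Valiant, "A theory of the learnable," *Commun. ACM*, 1984.

[17] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[18] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

[19] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Proc. NIPS*, 2012.

[20] O. Etesami, S. Mahloujifar, and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," in *Proc. SODA*, 2020.

[21] A. van den Oord, Y. Li, and O. Vinyals, "Representation learning with contrastive predictive coding," arXiv:1807.03748, 2018.

[22] H. Imai and S. Hirakawa, "A new multilevel coding method using error-correcting codes," *IEEE Trans. Inf. Theory*, 1977.

[23] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

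[24] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," arXiv:1501.02444, 2015.

[25] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

## Appendix A: Lemmas Used in the Proofs of the Theorems

One further lemma turns a bound in expectation into a certified rate.

**Lemma 4.** *Let $w$ be $A$-bounded. Suppose a randomized procedure returns $(p,k)$ with $E[J(p,w,k)]\ge\rho-3\epsilon/8$, and every positive mass of $p$ is at least $1/N'$. Put*
$$\ell_0=\Big\lceil\frac{8\log A}{\epsilon}\ln\frac2\delta\Big\rceil,\qquad m_0=\Big\lceil\frac{32}{\epsilon^2}\log^2\Big(\frac{16N'}\epsilon\Big)\ln\frac{4\ell_0}\delta\Big\rceil.$$
*Then $\ell_0$ independent calls, with $m_0$ fresh pairs from $p\times w$ for each call, suffice to $(\epsilon,\delta)$-attain $\rho$. Knowledge of $\rho$ is not needed.*

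Below, $\mathbf Y^{i\to y}$ denotes $\mathbf Y$ with its $i$th entry replaced by $y$.

### A. Proof of Lemma 1

For $0\le i\le N$, define
$$\phi_i(x^i,\mathbf y,\Omega)=\sum_{x_{i+1},\dots,x_N}p(x_{i+1})\cdots p(x_N)\,2^{\Psi(\mathbf x,\mathbf y,\Omega)}.$$
For $i\ge1$, let $k_i(x,y)=\phi_i((X^{i-1},x),\mathbf Y^{i\to y},\Omega)$. The function $k_i$ is independent of $(X_i,Y_i)$, so this pair can serve as the test pair in (2). Also, $\sum_xp(x)k_i(x,Y_i)=\phi_{i-1}(X^{i-1},\mathbf Y,\Omega)$. Hence
$$E[J(p,w_i,k_i)]=E[\log\phi_i(X^i,\mathbf Y,\Omega)]-E[\log\phi_{i-1}(X^{i-1},\mathbf Y,\Omega)].$$
The sum over $i$ is $E[\Psi]-E[\log\phi_0]$. Jensen's inequality gives $E[\log\phi_0]\le c(\Psi)$. ∎

### B. Proof of Lemma 2

Put $\ell=\lceil4\lambda^2/\alpha\rceil$ and $S=\lceil4|\mathcal L|b^2/\alpha^2\rceil$. We maintain functions $f_1,\dots,f_N$ with values in $[0,\lambda]$, initially zero. They define posteriors
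$$\pi_i(x|y)=\frac{p(x)2^{f_i(x,y)}}{\sum_{x'}p(x')2^{f_i(x',y)}}.$$

*One pass.* Given $(\mathbf x,\mathbf y,\Omega)$, construct an altered labeling $\mathbf x'$ from left to right. At step $i$, define for each label $a$
$$H_i(a)=E\big[\Psi((x'_1,\dots,x'_{i-1},a,\tilde X_{i+1},\dots,\tilde X_N),\mathbf y,\Omega)\big].$$
The expectation is only over independent labels $\tilde X_l\sim\pi_l(\cdot|y_l)$. Let $\hat H_i(a)$ be an average of $S$ independent draws of this quantity, generated from fresh uniform seeds. Put
$$\mu_i=\min_a\hat H_i(a),\qquad u_i(a)=\min\{\hat H_i(a)-\mu_i,\lambda\}.$$
Set $x_i'=x_i$ if $\hat H_i(x_i)-\mu_i\le\lambda$. Otherwise let $x_i'$ be the first minimizer of $\hat H_i$. The function $u_i$ depends on $\mathbf x$ only through $x^{i-1}$.

Let $v_i=H_i(x_i')$, and let $v_0$ be the expectation of $\Psi$ when all labels are drawn from the posteriors. Then $v_{i-1}=\sum_a\pi_i(a|y_i)H_i(a)$ and $v_N=\Psi(\mathbf x',\mathbf y,\Omega)$. Write $\zeta_i=\max_a|\hat H_i(a)-H_i(a)|$. We have
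$$u_i(x_i)+\mu_i=\hat H_i(x_i')+\lambda1\{x_i'\ne x_i\},\qquad\sum_a\pi_i(a|y_i)u_i(a)+\mu_i\le v_{i-1}+\zeta_i.$$
Subtracting and summing over $i$ gives
$$\sum_i\Big(u_i(x_i)-\sum_a\pi_i(a|y_i)u_i(a)\Big)\ge\Psi_\lambda(\mathbf x,\mathbf y,\Omega)-v_0-2\sum_i\zeta_i.\tag{4}$$
Each estimate has conditional variance at most $b^2/(4S)$. Therefore $2E[\zeta_i]\le b\sqrt{|\mathcal L|/S}\le\alpha/2$.

*One round.* In round $j\le\ell$, take a fresh record and fresh seeds. Let $h_i(x,y)$ be the value $u_i(x)$ in the pass on $(\mathbf X,\mathbf Y^{i\to y},\Omega)$. The function $h_i$ takes values in $[0,\lambda]$ and is independent of $(X_i,Y_i)$. With $\eta=2/(j+1)$, replace every $f_i$ by $(1-\eta)f_i+\eta h_i$. After the last round, return $k_i=2^{f_i}$.

To analyze a round, condition on the earlier ones. For $(X,Y)\sim p\times w_i$, define
$$\Delta_i(h)=E\Big[h(X,Y)-\sum_a\pi_i(a|Y)h(a,Y)\Big],\qquad D_i=E\big[D(\pi_i(\cdot|Y)\|p)\big],$$
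where $D(\cdot\|\cdot)$ is relative entropy. The law of $(\tilde{\mathbf X},\mathbf Y,\Omega)$ has relative entropy $\sum_iD_i$ with respect to the law of $(\mathbf X^0,\mathbf Y,\Omega)$. The Donsker–Varadhan inequality thus gives $E[v_0]\le\sum_iD_i+c(\Psi)$. Taking expectations in (4), we obtain
$$\frac1N\sum_i\big(E[\Delta_i(h_i)]+D_i\big)\ge\sigma:=\frac{E[\Psi_\lambda]-c(\Psi)}N-\frac\alpha2.\tag{5}$$

Write $J_i(f)=J(p,w_i,2^f)$. The definitions give $\Delta_i(f_i)=J_i(f_i)-D_i$. For $g=h_i-f_i\in[-\lambda,\lambda]$, Hoeffding's lemma gives
$$\log\sum_a\pi_i(a|y)2^{\eta g(a,y)}\le\eta\sum_a\pi_i(a|y)g(a,y)+\frac{\eta^2\lambda^2}2.$$
It follows that
$$J_i(f_i+\eta g)\ge(1-\eta)J_i(f_i)+\eta\big(\Delta_i(h_i)+D_i\big)-\frac{\eta^2\lambda^2}2.\tag{6}$$

Let $\Gamma_j=\sigma-N^{-1}\sum_iE[J_i(f_i)]$ after round $j$. By (5) and (6),
$$j(j+1)\Gamma_j\le(j-1)j\Gamma_{j-1}+2\lambda^2.$$
Hence $\Gamma_\ell\le2\lambda^2/(\ell+1)\le\alpha/2$, which is the claimed bound.

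*Running time.* For each round, store the record, the seeds and the vectors $\pi_l(\cdot|Y_l)$. To evaluate $k_i(\cdot,y)$, compute the successive values of $f_i(\cdot,y)$ in the order of the rounds. Each round needs one pass. The only posterior in that pass that is not stored is $\pi_i(\cdot|y)$, which the preceding round supplies. Thus an evaluation takes $\ell$ passes, and the construction takes at most $N\ell^2$ passes. Each pass evaluates $\Psi$ at most $N|\mathcal L|S$ times. ∎

### C. Proof of Lemma 3

Let $\Omega$ consist of messages and shared randomness for $K$ runs, uniform seeds, and reserve outputs $U_{x,t}\sim w(\cdot|x)$ for $x\in\mathcal X$ and $t\le N$. All of these are independent. Sending every letter $2N$ times supplies both the reserve and the pairs $(X_i,Y_i)$.

Given $(\mathbf x,\mathbf y,\Omega)$, simulate the $K$ runs consecutively. Suppose the transmitter sends $x$ at step $t\le N$. If some unused index $i$ has $x_i=x$, choose such an index uniformly, mark it as used, and deliver $y_i$. Otherwise deliver $U_{x,t}$ and count a *miss*. With payoffs $G_1,\dots,G_K$ and $Z$ misses, set
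$$\Psi=\sum_{j=1}^KG_j-Z\log(1/\theta).$$
This score has the stated range.

*Correct labels.* On a record, each delivered variable has not been used before and is selected without looking at its value. Given the past, it has law $w(\cdot|x)$. So the simulation produces $K$ independent runs over $w$.

Let $N_x$ count the transmissions of $x$, and let $S_x$ count its occurrences in $\mathbf X$. Both sets of counts sum to $N$, so
$$Z=\sum_x\max\{N_x-S_x,0\}=\tfrac12\sum_x|N_x-S_x|.$$
The variable $N_x/N$ has mean $\bar p(x)$ and variance at most $\bar p(x)/K$. The variable $S_x/N$ has mean $p(x)$ and variance at most $p(x)/N$. The triangle and Cauchy–Schwarz inequalities give
$$E[\Psi]\ge KE[G]-N\Big(\sqrt{A/K}+\tfrac12\|p-\bar p\|_1\Big)\log\frac1\theta.\tag{7}$$

*Independent labels.* Now use the labels $\mathbf X^0$. Condition on $\mathbf Y$, the reserve, the shared randomness and the label counts. The labels form a uniformly random arrangement with these counts. Given the messages and all indices chosen so far, the arrangement on the unused indices is still uniform. Whether a step is a miss depends only on the counts and the inputs sent. Therefore, at each step that is not a miss, the chosen index is uniform among all unused indices. We may thus generate the chosen indices as an initial segment of a uniform permutation that is independent of the messages. Condition on this permutation too.

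Define a pattern $\mathbf e\in(\mathcal X\cup\{*\})^N$ whose $t$th entry is $x$ if step $t$ is a miss with input $x$, and $*$ if it is not a miss. Let $|\mathbf e|$ count the entries other than $*$. A fixed pattern determines all delivered outputs, and hence all $K$ decoded strings. Let $G_j^{\mathbf e}$ be the payoffs of these strings. Then
$$2^\Psi\le\sum_{\mathbf e}\theta^{|\mathbf e|}\prod_{j=1}^K2^{G_j^{\mathbf e}}.$$
For each fixed $\mathbf e$, the strings are fixed and the messages are independent and uniform. By (1), the product has mean at most $2^K$. Summing over patterns gives $c(\Psi)\le K+N\log(1+A\theta)$. Together with (7), this proves the lemma. ∎

### D. Proof of Lemma 4

Put $\tau=\epsilon/16$. Replace each candidate metric by $k'=(1-\tau)\kappa+\tau$, a smoothing similar to the virtual samples of [1]. Then $\sum_xp(x)k'(x,y)=1$, we have $\tau\le k'\le N'$ on the support of $p$, and
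$$J(p,w,k')\ge J(p,w,k)+\log(1-\tau)\ge J(p,w,k)-\epsilon/8.$$
Estimate $J(p,w,k')$ by averaging $\log k'$ over the fresh pairs. By Hoeffding's inequality, all estimates are within $\epsilon/8$ with probability at least $1-\delta/2$.

Return the smoothed candidate with the largest estimate, and let $r$ be that estimate minus $\epsilon/8$. If this is negative, return a constant metric and $r=0$ instead. When all estimates are accurate, $r$ is at most the value of $J$ for the returned pair.

If $\rho\le\epsilon$, then $r\ge0\ge\rho-\epsilon$. Otherwise let $\beta=\Pr[J(p,w,k)\ge\rho-\epsilon/2]$. Since $J\le\log A$,
$$\rho-3\epsilon/8\le\rho-\epsilon/2+\beta\log A.$$
So $\beta\ge\epsilon/(8\log A)$. With probability at least $1-\delta/2$, some candidate has $J\ge\rho-\epsilon/2$. If the estimates are also accurate, then $r\ge\rho-7\epsilon/8$. ∎

## Appendix B: Proofs of the Theorems in Section III

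### A. Proofs of Theorems 1 and 2

In each case we construct a procedure to which Lemma 4 applies. Its parameter $N'$ will be at most $T\cdot\mathrm{poly}(A,1/\epsilon)$. Since $\log^2T=O(T)$, validation stays within the stated numbers of pilots. Lemma 2 is always used with $\alpha=\epsilon/8$.

*Finite input alphabet.* Put
$$\theta=\frac\epsilon{16A},\qquad K=\big\lceil144A\epsilon^{-2}\log^2(1/\theta)\big\rceil,\qquad N=KT.$$
Send every letter $N$ times and use the outputs to simulate $K$ independent runs of $\Pi$. Let $p$ be the empirical distribution of their inputs. As in the proof of Lemma 3, $E\|p-\bar p\|_1\le\sqrt{A/K}$. Thus each of the two loss terms in Lemma 3 has mean at most $\epsilon/8$.

Given $p$, apply Lemma 1 to that score, or apply Lemma 2 with $\lambda=b$. Return $(p,k_i)$ for a uniform index $i$. In both cases,
$$E[J(p,w,k_i)]\ge R(\Pi,w)-3\epsilon/8.$$
The first choice uses at most $3AN$ pilots. The second uses $O(ANb^2/\epsilon)=T^3\,\mathrm{poly}(A,1/\epsilon)$ pilots and polynomial time. Apply Lemma 4 with $N'=N$. Each validation pair can be obtained by sending every letter once, so no pilot depends on an output.

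*No feedback.* Put $L=\lceil16A/\epsilon\rceil$ and $K=\lceil16L/\epsilon\rceil$. Let $q$ be the law of $Y_t$ in a run of $\Pi$, with $t$ uniform on $\{1,\dots,T\}$. Because there is no feedback, one pilot yields one sample from $q$.

Draw $(M,\omega)$ and let $x_1,\dots,x_T$ be the codeword. Define a channel $w_t$ from $\{1,\dots,L\}$ to $\mathcal Y^L$ as follows. On input $j$, its output entries are independent. Entry $j$ has law $w(\cdot|x_t)$ and the other entries have law $q$. Let the labels have the uniform distribution $p_0$. A record for $w_1,\dots,w_T$ costs $TL$ pilots.

Define the score of labels $j_1,\dots,j_T$ as the payoff when the receiver is given entry $j_t$ of the $t$th output, for each $t$. It takes values in $[0,B]$. With correct labels, its mean, averaged over $(M,\omega)$, is $E[G]$.

With independent uniform labels, and given $(M,\omega)$, the selected entries are independent with laws
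$$\frac1Lw(\cdot|x_t)+\Big(1-\frac1L\Big)q\ \le\ \frac AL\nu+q\ =\ \Big(1+\frac AL\Big)\nu'.$$
Here $\nu'$ is a probability measure that does not depend on $(M,\omega)$. By (1) and Jensen's inequality,
$$E_{M,\omega}[c(\Psi)]\le1+T\log(1+A/L)\le1+T\epsilon/8.$$

For Theorem 1, apply Lemma 1 given $(M,\omega)$, and put $\rho=R(\Pi,w)$. For Theorem 2, apply Lemma 2 with $\lambda=B/(\gamma T)$. Changing fewer than $\gamma T$ labels leaves a payoff of at least $G'$. Changing at least $\gamma T$ labels costs at least $B\ge G'$. Hence $\Psi_\lambda\ge G'$ on a record. In either case we obtain metrics with
$$\frac1T\sum_tE[J(p_0,w_t,k_t)]\ge\rho-\epsilon/4.\tag{8}$$

We now convert these into a metric for $w$. For each $t$, draw a uniform $j$ and $L-1$ fresh samples from $q$. Let $\mathbf y$ consist of these samples with $y$ inserted at position $j$, and define
$$\kappa_t(y)=\frac{k_t(j,\mathbf y)}{L^{-1}\sum_{j'}k_t(j',\mathbf y)}\le L.$$
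Averaging over $j$ and the fresh samples gives
$$E\!\int\log\kappa_t\,dw(\cdot|x_t)=J(p_0,w_t,k_t),\qquad E\!\int\kappa_t\,dq=1.\tag{9}$$
The second identity holds because $\mathbf y$ is independent of $j$ when $y\sim q$.

Repeat the whole construction independently $K$ times, obtaining pairs $(x_{l,t},\kappa_{l,t})$. Let $p$ be the empirical distribution of the $KT$ inputs. Let $k(x,\cdot)$ be the average of those $\kappa_{l,t}$ for which $x_{l,t}=x$. Then
$$\sum_xp(x)k(x,y)=\bar\kappa(y):=\frac1{KT}\sum_{l,t}\kappa_{l,t}(y).$$
Let $t$ be uniform and let $Y\sim w(\cdot|x_{1,t})$ be a fresh output. Concavity of the logarithm and symmetry among the repetitions give
$$E[J(p,w,k)]\ge E[\log\kappa_{1,t}(Y)]-\log E[\bar\kappa(Y)].$$
The variable $Y$ has law $q$ and is independent of repetitions $2,\dots,K$. By (9), $E[\bar\kappa(Y)]\le1+L/K$. Now (8) and (9) give $E[J(p,w,k)]\ge\rho-3\epsilon/8$.

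Apply Lemma 4 with $N'=KT$. One call uses $O(KTL)$ pilots under Lemma 1, and $O(KTL\lambda^2/\epsilon)$ pilots under Lemma 2, where $\lambda=\lceil\log A\rceil/\gamma$. No pilot depends on an output. This proves Theorem 1 and part 2 of Theorem 2. Part 1 without feedback is the case $\gamma=1/T$. ∎

### B. Proof of Theorem 3

We use two facts about polar codes for a binary-input symmetric channel $V$ of capacity $I(V)$.

- There is an absolute constant $c_1$ with the following property. For every power of two $N_0$ and every $\tau\in(0,1)$, at least $N_0(I(V)-c_1\tau^{-1}N_0^{-1/5})$ synthetic channels have Bhattacharyya parameter at most $\tau/N_0$ [24, Theorem 2 and Eq. (34)].
- With uniform information and frozen bits, the error probability of successive cancellation decoding is at most the sum of the Bhattacharyya parameters of the information positions. Encoding and decoding take $O(N_0\log N_0)$ steps [23].

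Let $1/\tau=\lceil c_0(A/\epsilon)^2\log(n+2)\rceil$, where $c_0$ is a large absolute constant. Put $m=\lceil\log(A/\tau)\rceil=O(\log(1/\tau))$. Let $N_0$ be the least power of two that is at least $\tau^{-10}$. The scheme first sends the $n$ pilots, and both ends run the learning algorithm using shared randomness. Condition on its result, and write $J_+=\max\{J(p,w,k),0\}$.

*Binary levels.* For each later channel use, shared randomness provides independent letters $\chi(\mathbf z)\sim p$, indexed by $\mathbf z\in\{0,1\}^m$. To send $\mathbf z$, the transmitter inputs $X=\chi(\mathbf z)$.

Given $z^{l-1}$, let $\pi_l$ be the distribution on $\{0,1\}$ for which $\pi_l(a)$ is proportional to the sum of $k(\chi(\mathbf z'),Y)$ over all $\mathbf z'$ beginning with $(z^{l-1},a)$. Put
$$Q_l=\big(\lceil\pi_l(0)/\tau\rceil,\lceil\pi_l(1)/\tau\rceil\big).$$
The law of $\chi$ is invariant under translations of $\{0,1\}^m$. Hence the law of $Q_l$ depends on $\mathbf z$ only through $z_l$, and flipping $z_l$ swaps the two entries. This defines a binary-input symmetric channel $V_l$ with at most $\tau^{-2}$ outputs.

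We have
$$\prod_{l=1}^m2\pi_l(z_l)=\frac{\kappa(X,Y)}{2^{-m}\sum_{\mathbf z'}\kappa(\chi(\mathbf z'),Y)}.$$
By (3), the denominator has mean at most $1+A2^{-m}\le1+\tau$. The entries of $\tau Q_l/(1+2\tau)$ sum to at most one and dominate those of $\pi_l/(1+2\tau)$. Bounding conditional entropy by logarithmic loss gives $I(V_l)\ge E[\log(2\pi_l(z_l))]-\log(1+2\tau)$. By Jensen's inequality and $I(V_l)\ge0$,
$$\sum_lI(V_l)\ge J_+-O(m\tau).$$

*Inner code.* Send $\mathbf z=\mathbf0$ for $n_1=\mathrm{poly}(1/\tau)$ further uses, and form symmetric empirical channels $\hat V_l$. With probability at least $1-\tau$, each is within total variation distance $\tau/N_0$ of $V_l$. Continuity of entropy then gives $|I(\hat V_l)-I(V_l)|=O(m\tau)$. No later output is fed back.

A Bhattacharyya parameter is the mean of $2\sqrt{\pi(1-\pi)}\in[0,1]$, where $\pi$ is the posterior computed by the successive cancellation recursion. By simulating the $\hat V_l$, both ends can estimate all these parameters to within $\tau/N_0$ in polynomial time, with probability at least $1-\tau$. Use the positions whose estimates are at most $2\tau/N_0$. Take the frozen bits and a mask for the information bits from shared randomness, afresh for each block.

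Each level has error probability at most $3\tau$ on $\hat V_l$, and hence at most $4\tau$ on $V_l$. Decoding the levels in order gives an inner block of length $N_0$ with error probability at most $4m\tau$. It carries $\beta$ bits, where
$$N_0\big(J_+-O(m^2\tau)\big)\le\beta\le mN_0.$$
Errors in different blocks are independent.

*Outer code.* Use
$$N_1=\max\Big\{\tau^{-3},\Big\lceil\frac{8(n+n_1)\log A}{\epsilon N_0}\Big\rceil\Big\}$$
inner blocks. Put $v=\lceil\log N_1\rceil=O(1/\tau)$. Protect the blocks with $\lfloor\beta/v\rfloor$ interleaved Reed–Solomon codes of length $N_1$ over the field of size $2^v$. Choose them to correct $5m\tau N_1$ errors, which leaves rate $1-O(m\tau)$. By Chebyshev's inequality, more block errors than this occur with probability at most $\tau$.

The total length is $T=n+n_1+N_0N_1$, and $N_0N_1/T\ge1-\epsilon/(8\log A)$. With probability at least $1-3\tau$, the receiver outputs a correct prefix of at least $N_0N_1(J_+-O(m^2\tau))$ bits. Truncating the payload to $B$ bits does not affect this bound, since $J_+\le\log A$. Averaging over the result of the learning algorithm gives
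$$R(\Pi,w)\ge E[J_+]-\epsilon/8-O(m^2\tau).$$
Since $m^2\tau=O(\sqrt\tau)$, a large $c_0$ gives the claimed rate and reliability. Finally,
$$T=O(n\epsilon^{-1}\log A)+\mathrm{poly}(1/\tau)\le(n+1)\,\mathrm{poly}(A,1/\epsilon),$$
and every operation above takes polynomial time. ∎

### C. Proof of Corollary 1

The first inequality is Theorem 1. For the second, suppose an algorithm $(\epsilon,\delta)$-attains $\rho(w)$ with $\delta=\epsilon/\log A$. Then $\rho(w)-\epsilon\le\log A$ by (3), and so
$$E[\max\{J,0\}]\ge(1-\delta)\max\{\rho(w)-\epsilon,0\}\ge\rho(w)-2\epsilon.$$
Theorem 3 gives a scheme with rate at least $\rho(w)-3\epsilon$. The polynomial-time statement follows in the same way from Theorems 2 and 3. ∎

### D. Proof of Theorem 4

The inputs are pairs $(j,u)\in\{0,\dots,L\}\times\{0,1\}^d$. The output is $F_j(u)\in\{0,1\}^d$. The class consists of all choices of $F_0,\dots,F_L$ such that
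$$F_0(u)\oplus\dots\oplus F_L(u)=u\quad\text{for every }u.$$
To send $u$, transmit $(0,u),\dots,(L,u)$. The receiver adds the outputs modulo two. This proves part 1.

For part 2, choose the channel uniformly from the class. The values for different $u$ are independent. For one $u$, any $L$ of the $L+1$ values are independent and uniform. Whenever the algorithm sends a pilot $(j,u)$, reveal all of $F_0(u),\dots,F_L(u)$. Condition on the revealed values and the randomness of the algorithm. This fixes $(p,k)$, while the values at unqueried $u$ retain their original law.

Give each position of an input block $\mathbf x\in\mathcal X^L$ a tag. If the letter there has a queried $u$, the tag is the letter itself. Otherwise the tag is the first position of the block at which that letter occurs. There are at most $((L+1)n+L)^L$ tag sequences.

A block contains at most $L$ distinct letters. Hence its distinct letters with unqueried $u$ have independent uniform outputs. The conditional law of the output block therefore depends only on the tag sequence $\mathbf a$, and we denote it by $P_{\mathbf a}$. By Jensen's inequality, the conditional mean of $2^{J(p,w^L,k)}$ is at most
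$$\sum_{\mathbf a}\sum_{\mathbf y}P_{\mathbf a}(\mathbf y)\sum_{\mathbf x\text{ with tags }\mathbf a}p(\mathbf x)\kappa(\mathbf x,\mathbf y).$$
The innermost sum is at most one, so the whole expression is at most the number of tag sequences. The bound thus holds on average over the class, and hence for at least one channel in it. ∎
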